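\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{A derivative-free proof of the conditional entropy power inequality for quantum additive noise channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the conditional entropy power inequality of De Palma and Huber for quantum additive noise channels. The hypotheses are those of the original theorem: the input state and the noise density have finite energy, and input and noise are conditionally independent given a quantum memory of finite entropy. Concavity of the conditional entropy gives an inequality between finite increments of three monotone functions, and the integral of this inequality telescopes. The proof needs no Fisher information, no de Bruijn identity, and no differentiability or concavity in time of the entropy along the heat flow.
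\end{abstract}

\section{Introduction}

The entropy power inequality \cite{Shannon,Stam,Blachman} quantifies how much entropy is created by adding independent noise to a signal. For independent random vectors $X$ and $Y$ in $\RR^k$ with densities and finite second moments, it reads
\[
 \exp\frac{2S(X+Y)}{k}\ \ge\ \exp\frac{2S(X)}{k}+\exp\frac{2S(Y)}{k}\ .
\]
It has two counterparts for bosonic systems. In the first, the sum is replaced by a beam splitter \cite{KS,DMG}. In the second, a quantum system $A$ with $n$ modes is displaced in phase space by a classical random vector $R$, which produces an output system $C$. This is Werner's convolution \cite{Werner}, and its entropy power inequality is due to Huber, K\"onig and Vershynina \cite{HKV}.

A quantum memory $M$ has no values on which one could condition, so the conditional versions of these inequalities need proofs of their own. For the beam splitter, the conditional inequality was proposed by K\"onig \cite{Koenig} and proved by De Palma and Trevisan \cite{DT}. For additive noise, De Palma and Huber \cite[Theorem 5]{DH} showed that
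\begin{equation}\label{eq:intro}
 \exp\frac{S(C|M)}{n}\ \ge\ \exp\frac{S(A|M)}{n}+\exp\frac{S(R|M)}{n}
\end{equation}
when $R$ has a density, $A$ and $R$ have finite energy, $M$ has finite entropy and $I(A:R|M)=0$.

Their proof uses two conditional Fisher informations, one for quantum and one for classical systems. Each is constructed by showing that the conditional entropy is a continuous and concave function of time under the heat semigroup (\cite[Theorem 2]{DT}, \cite[Theorem 2]{DH}). An inequality between mutual informations is differentiated to give a Stam inequality, which is integrated again through de Bruijn's identity. The proof ends with the exact large-time asymptotics of all three conditional entropies. For the quantum systems, these come from an extremality theorem for Gaussian channels \cite[Theorems 4 and 5]{DT}. The later variants and generalizations \cite{DP,DT2,FD} also go through Fisher information, and we know of no proof of \eqref{eq:intro} that avoids it.

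\subsection{Our contribution}

We prove \eqref{eq:intro} and its linear form, under the same hypotheses, without taking a derivative. Let $\lambda,\mu\ge0$ with $\lambda+\mu=1$. Add independent Gaussian noises of variances $\lambda t$ and $\mu t$ to $A$ and $R$, and let $a(t)$, $r(t)$, $c(t)$ be the resulting entropies of $A$, $R$, $C$ conditioned on $M$. Concavity of the conditional entropy in the state shows that these functions are nondecreasing and that
\begin{equation}\label{eq:step}
 c(t+\eps)-c(t)\ \le\ \big[a(t+\lambda\eps)-a(t)\big]+\big[r(t+\mu\eps)-r(t)\big]\ .
\end{equation}
Our main observation is that one can keep $\eps$ fixed and integrate \eqref{eq:step} over $t$. Each of the three integrals telescopes, as in Frullani's integral, and leaves boundary terms proportional to the length of its step. The lengths $\eps$, $\lambda\eps$, $\mu\eps$ thus become the weights $1$, $\lambda$, $\mu$ of the linear entropy power inequality.

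This removes both Fisher informations, together with their regularity theory and their de Bruijn identities. Monotonicity also takes care of $a$ and $r$ at small times, so that only $c$ has to be continuous at $t=0$. In particular, we do not need \cite[Lemma 3]{DH}, which assumes that the state of $M$ depends continuously on the value of $R$. At large times one-sided bounds suffice. The maximum entropy principle bounds $a$ and $r$ from above, and one more use of concavity bounds $c$ from below.

Several ingredients come from earlier work, and we prove them here in the form we need. The Gaussian perturbation goes back to Stam and Blachman \cite{Stam,Blachman}. Inequality \eqref{eq:step} is the integral Stam inequality found in the proofs of \cite[Theorem 3]{DT} and \cite[Theorem 3]{DH}. Its classical form appears in the work of Liu and Viswanath \cite{LV} and of Rioul \cite{Rioul}. Rioul's proof of Shannon's inequality is the closest to ours: it avoids Fisher information, but still relies on a Taylor expansion in the noise strength. Our continuity argument for $c$ is that of \cite[Lemma 3]{DT}, and our lower bound on $c$ adds a memory to a coherent-state argument of K\"onig and Smith \cite{KS}.

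Section \ref{sec:prelim} fixes the notation and lists the standard facts we use. Section \ref{sec:stam} proves \eqref{eq:step}, and Section \ref{sec:scaling} gives the bounds at large and small times. The entropy power inequality follows in Section \ref{sec:epi}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and $\dd\xi$ denotes the Lebesgue measure on $\RR^{2n}$ divided by $(2\pi)^n$. A \emph{Gaussian vector of variance $t$} is a centered Gaussian random vector in $\RR^{2n}$ whose covariance matrix is $t$ times the identity.

An $n$-mode system has quadratures $q=(Q_1,P_1,\dots,Q_n,P_n)$ and number operator $H=\frac12(|q|^2-n)$. The displacement operators satisfy $D(\xi)^\dagger qD(\xi)=q+\xi$, and $D(\xi)D(\eta)$ equals $D(\xi+\eta)$ up to a phase. The coherent states are $|z\rangle=D(z)|0\rangle$. The thermal state $\omega_s$ with $s>0$ photons per mode has entropy $ng(s)$, where $g(s)=(s+1)\log(s+1)-s\log s$. Since $\frac1{s+1}\le\log(1+\frac1s)\le\frac1s$, we have
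\begin{equation}\label{eq:g}
 1+\log s\ \le\ g(s)\ \le\ 1+\log(s+1)\ .
\end{equation}

The heat semigroup is $\cN(t)(\rho)=\EE\,D(Z)\rho D(Z)^\dagger$, with $Z$ a Gaussian vector of variance $t$. It raises $\tr[H\rho]$ by $nt$, and it satisfies \cite[Chapter 12]{Holevo}
\begin{equation}\label{eq:heterodyne}
 \cN(s)(\proj z)=D(z)\,\omega_s\,D(z)^\dagger\ ,\qquad
 \cN(1)(\rho)=\int\langle z|\rho|z\rangle\,\proj z\,\dd z\ .
\end{equation}
The second identity holds because both maps multiply the characteristic function $\tr[\rho D(\xi)]$ by $e^{-|\xi|^2/2}$.

A joint state of the classical system $R$ and a quantum system $B$ is a measurable function $\rho_{RB}(\xi)=\rho_R(\xi)\,\rho_{B|R=\xi}$, where $\rho_R$ is a probability density on $\RR^{2n}$ and each $\rho_{B|R=\xi}$ is a quantum state. The energy of $R$ is $E(\rho_R)=\int|\xi|^2\rho_R(\xi)\,\dd\xi$, and
\[
 S(R)=-\int\rho_R\log\rho_R\,\dd\xi\ ,\qquad
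 S(RB)=S(R)+\int S(\rho_{B|R=\xi})\,\rho_R(\xi)\,\dd\xi\ .
\]
As usual, $S(X|Y)=S(XY)-S(Y)$, and
\begin{equation}\label{eq:cmi}
 I(A:R|M)=S(R|M)-S(R|AM)=S(A|M)-S(A|RM)\ .
\end{equation}

\begin{definition}[Admissible states and their output]
Let $A$ be an $n$-mode system and $M$ a quantum system. A state $\rho_{ARM}$ is \emph{admissible} if $\tr[H\rho_A]$, $E(\rho_R)$, $S(M)$ and $S(R)$ are finite. The output system $C$ is defined, jointly with $R$ and $M$, by
\begin{equation}\label{eq:output}
 \rho_{CRM}(\xi)=D(\xi)\,\rho_{ARM}(\xi)\,D(\xi)^\dagger\ ,\qquad
 \rho_{CM}=\int\rho_{CRM}(\xi)\,\dd\xi\ .
\end{equation}
\end{definition}

In \cite{DH} the finiteness of $S(R)$ is part of the definition of $S(R|M)$; see also Remark \ref{rem:infinite}. We use three standard facts about entropy.

\begin{itemize}
\item[(F1)] \emph{Concavity of the conditional entropy} \cite{LR}. Let $\tau$ be a random state of $XY$ with average $\bar\tau$. If $S(XY)$ and $S(Y)$ are finite for $\bar\tau$ and integrable for $\tau$, then
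\[
 S(X|Y)_{\bar\tau}\ \ge\ \EE\,S(X|Y)_\tau\ .
\]
Either $X$ or $Y$ may contain $R$. Indeed, the inequality says that the average relative entropy $\EE\,D(\tau\|\bar\tau)=S(\bar\tau)-\EE\,S(\tau)$ does not increase when $X$ is discarded, and this monotonicity holds on any von Neumann algebra \cite{Uhlmann}. The choice $\tau=\rho_{AM|R}$ gives $I(A:R|M)\ge0$.

\item[(F2)] \emph{Subadditivity and maximum entropy} \cite{Holevo,CT}. We have $S(XM)\le S(X)+S(M)$, and
\[
 S(A)\le n\,g\!\left(\frac{\tr[H\rho_A]}{n}\right),\qquad
 S(R)\le n+n\log\frac{E(\rho_R)}{2n}\ .
\]

\item[(F3)] \emph{Lower semicontinuity} \cite[Theorem 11.6]{Holevo}. The quantum relative entropy is lower semicontinuous with respect to the trace norm.
\end{itemize}

For an admissible state, $C$ has finite energy because $D(\xi)^\dagger HD(\xi)\le 2H+\frac n2+|\xi|^2$. Hence $S(B)$ is finite for $B=M$, $AM$, $CM$ by (F2). So is $S(RB)$, which lies between $S(R)$ and $S(R)+S(B)$. All the conditional entropies of admissible states that appear below are therefore finite.

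\section{Stam inequality with finite steps}\label{sec:stam}

Displacing $A$ by $x$ and $R$ by $y$ turns $\rho=\rho_{ARM}$ into the state
\[
 \rho^{(x,y)}(\xi)=D(x)\,\rho(\xi-y)\,D(x)^\dagger\ .
\]
By \eqref{eq:output}, the effect on $\rho_{CRM}$ is to displace $C$ by $x+y$ and $R$ by $y$. A \emph{random displacement} of $\rho$ is a state $\EE\,\rho^{(U,V)}$, where $U$ and $V$ are centered and jointly Gaussian, possibly correlated or degenerate. Random displacements preserve admissibility: the energies stay finite, $\rho_M$ is unchanged, and $S(R)$ does not decrease by Jensen's inequality.

\begin{lemma}[Monotonicity]\label{lem:mono}
A random displacement of an admissible state decreases none of
\[
 S(A|M),\quad S(R|M),\quad S(C|M),\quad S(A|RM),\quad S(R|AM),\quad S(R|CM)\ .
\]
\end{lemma}

\begin{proof}
Each of them has the same value for $\rho^{(x,y)}$ as for $\rho$, because entropies are invariant under unitaries and translations. Since \eqref{eq:output} is linear, the claim follows from (F1).
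\end{proof}

From now on we fix an admissible state $\rho$, a number $\lambda\in[0,1]$, and $\mu=1-\lambda$. For $t\ge0$ let $U_t$ and $V_t$ be independent Gaussian vectors of variances $\lambda t$ and $\mu t$. We put $\rho(t)=\EE\,\rho^{(U_t,V_t)}$ and
\[
 a(t)=S(A|M)_{\rho(t)}\ ,\qquad r(t)=S(R|M)_{\rho(t)}\ ,\qquad c(t)=S(C|M)_{\rho(t)}\ .
\]
Since $U_t+V_t$ has variance $t$, we have $\rho_{CM}(t)=(\cN(t)\otimes\id_M)(\rho_{CM})$. For $s\ge0$ the state $\rho(t+s)$ is a random displacement of $\rho(t)$, so $a$, $r$ and $c$ are nondecreasing by Lemma \ref{lem:mono}.

\begin{lemma}[Stam inequality with finite steps]\label{lem:step}
If $I(A:R|M)_\rho=0$, then \eqref{eq:step} holds for all $t,\eps\ge0$.
\end{lemma}

\begin{proof}
A random displacement of $A$ alone leaves $S(R|M)$ unchanged, and one of $R$ alone leaves $S(A|M)$ unchanged. By \eqref{eq:cmi} and Lemma \ref{lem:mono}, neither increases $I(A:R|M)$. Hence $I(A:R|M)_{\rho(t)}=0$.

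By \eqref{eq:output}, every admissible state satisfies $S(CRM)=S(ARM)$, that is,
\begin{equation}\label{eq:identity}
 S(A|M)+S(R|M)-S(C|M)\ =\ S(R|CM)+I(A:R|M)\ .
\end{equation}
Now displace $A$ and $R$ along the \emph{same} Gaussian vector $Z$ of variance $\eps$:
\[
 \sigma=\EE\,\rho(t)^{(\lambda Z,\,\mu Z)}\ .
\]
In passing from $\rho(t)$ to $\sigma$, neither term on the right of \eqref{eq:identity} decreases. For the first this is Lemma \ref{lem:mono}. The second is zero for $\rho(t)$ and nonnegative for $\sigma$.

The total Gaussian noise added to $A$, $R$ and $C$ in $\sigma$ has variance
\[
 \lambda t+\lambda^2\eps=\lambda(t+\lambda\eps)\ ,\qquad
 \mu t+\mu^2\eps=\mu(t+\mu\eps)\ ,\qquad t+\eps\ ,
\]
respectively. Thus $\sigma_{AM}=\rho_{AM}(t+\lambda\eps)$, $\sigma_{RM}=\rho_{RM}(t+\mu\eps)$ and $\sigma_{CM}=\rho_{CM}(t+\eps)$. Comparing the left side of \eqref{eq:identity} for $\rho(t)$ and $\sigma$ gives
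\[
 a(t)+r(t)-c(t)\ \le\ a(t+\lambda\eps)+r(t+\mu\eps)-c(t+\eps)\ .\qedhere
\]
\end{proof}

\section{Large and small times}\label{sec:scaling}

\begin{lemma}[Boundary terms]\label{lem:boundary}
Let $K=1+\tr[H\rho_A]/n+E(\rho_R)/(2n)$. Then
\begin{itemize}
\item[(i)] $a(t)\le n+n\log(\lambda t+K)$ and $r(t)\le n+n\log(\mu t+K)$ for $t\ge0$;
\item[(ii)] $c(t)\ge n+n\log(t-1)$ for $t>1$;
\item[(iii)] $\limsup_{t\to0}c(t)\le c(0)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) In $\rho(t)$ the energies of $A$ and $R$ are $\tr[H\rho_A]+n\lambda t$ and $E(\rho_R)+2n\mu t$. Apply (F2) and \eqref{eq:g}.

(ii) Write $\langle z|\rho_{CM}|z\rangle=p(z)\,\tau_z$, where $p$ is a probability density and the $\tau_z$ are states of $M$. Their average is $\rho_M$, so $\int S(\tau_z)\,p(z)\,\dd z\le S(M)<\infty$. From $\cN(t)=\cN(t-1)\circ\cN(1)$ and \eqref{eq:heterodyne} we get
\[
 \rho_{CM}(t)=\int \big(D(z)\,\omega_{t-1}\,D(z)^\dagger\big)\otimes\tau_z\ p(z)\,\dd z\ .
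\]
This is a mixture of product states with $S(C|M)=ng(t-1)$. Apply (F1) and \eqref{eq:g}.

(iii) With $\omega=e^{-H}/\tr e^{-H}$, we have
\[
 c(t)=\tr[H\rho_C]+nt+\log\tr e^{-H}-D\big(\rho_{CM}(t)\,\big\|\,\omega\otimes\rho_M\big)\ .
\]
The map $\xi\mapsto D(\xi)$ is strongly continuous, so by dominated convergence $\rho_{CM}(t)\to\rho_{CM}$ in trace norm as $t\to0$. Apply (F3).
\end{proof}

\section{Entropy power inequality}\label{sec:epi}

\begin{theorem}[Conditional entropy power inequality {\cite[Theorem 5]{DH}}]\label{thm:main}
Let $A$ be an $n$-mode quantum system, $M$ a quantum system, and $R$ a classical system with a probability density $\rho_R$ on $\RR^{2n}$ of finite entropy. Suppose that the state $\rho_{ARM}$ satisfies
\[
 \tr[H\rho_A]<\infty\ ,\quad E(\rho_R)<\infty\ ,\quad S(\rho_M)<\infty\ ,\quad I(A:R|M)=0\ ,
\]
and let $\rho_{CM}=\int D(\xi)\,\rho_{AM|R=\xi}\,D(\xi)^\dagger\rho_R(\xi)\,\dd\xi$. Then for every $\lambda\in[0,1]$,
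\begin{equation}\label{eq:linear}
 \frac{S(C|M)}n\ \ge\ \lambda\frac{S(A|M)}n+(1-\lambda)\frac{S(R|M)}n-\lambda\log\lambda-(1-\lambda)\log(1-\lambda)\ ,
\end{equation}
where $0\log0=0$. Consequently,
\begin{equation}\label{eq:epi}
 \boxed{\ \exp\frac{S(C|M)}n\ \ge\ \exp\frac{S(A|M)}n+\exp\frac{S(R|M)}n\ .\ }
\end{equation}
If $R$ is uncorrelated with $M$, this holds with $S(\rho_R)$ in place of $S(R|M)$.
\end{theorem}

\begin{proof}
Fix $\eps>0$ and $T>1$. For any nondecreasing $f:[0,\infty)\to\RR$ and any $0\le h\le\eps$,
\[
 \int_0^T\big[f(t+h)-f(t)\big]\,\dd t\ =\ \int_T^{T+h}f(t)\,\dd t-\int_0^hf(t)\,\dd t\ ,
\]
and the right side is at least $h\,[f(T)-f(\eps)]$ and at most $h\,[f(T+\eps)-f(0)]$.

By Lemma \ref{lem:step}, we may integrate \eqref{eq:step} over $0\le t\le T$. We use the lower estimate for $c$ with $h=\eps$, and the upper estimate for $a$ and $r$ with $h=\lambda\eps$ and $h=\mu\eps$. After division by $\eps$, this gives
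\[
 c(T)-c(\eps)\ \le\ \lambda\big[a(T+\eps)-a(0)\big]+\mu\big[r(T+\eps)-r(0)\big]\ .
\]
Parts (i) and (ii) of Lemma \ref{lem:boundary} and $\lambda+\mu=1$ now yield
\[
 \frac{c(\eps)-\lambda a(0)-\mu r(0)}{n}\ \ge\
 -\lambda\log\frac{\lambda(T+\eps)+K}{T-1}-\mu\log\frac{\mu(T+\eps)+K}{T-1}\ .
\]
As $T\to\infty$, the right side tends to $-\lambda\log\lambda-\mu\log\mu$. Letting then $\eps\to0$ and using part (iii), we obtain \eqref{eq:linear}.

For $\lambda=e^{a(0)/n}/(e^{a(0)/n}+e^{r(0)/n})$, the right side of \eqref{eq:linear} equals $\log(e^{a(0)/n}+e^{r(0)/n})$, which proves \eqref{eq:epi}. Finally, $S(R|M)=S(\rho_R)$ when $\rho_{RM}$ is a product state.
\end{proof}

\begin{remark}\label{rem:infinite}
A density of finite energy has $S(R)<\infty$. The only case left out above, as in \cite{DH}, is therefore $S(R)=-\infty$. Then \eqref{eq:epi} is read as $S(C|M)\ge S(A|M)$, and conditional independence as $S(A|M)=\int S(A|M)_{\rho_{AM|R=\xi}}\,\rho_R(\xi)\,\dd\xi$. The inequality still holds, by (F1) applied to the mixture that defines $\rho_{CM}$.
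\end{remark}

\section{Conclusion}

The conditional entropy power inequality for quantum additive noise channels follows, under its original hypotheses, from concavity of the conditional entropy, the maximum entropy principle and lower semicontinuity of the relative entropy. Fisher information can be left out because the Stam inequality with finite steps already carries the correct weights in the lengths of its steps. The integration that extracts them uses only monotonicity, and involves no feature of the channel. It can therefore also be applied to the analogous inequalities for the beam splitter \cite[Eq.~(69)]{DT} and for sums of classical variables with a quantum memory \cite[Eq.~(35)]{DP}.

\end{document}
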